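# A Short Proof of the Oracle Property of Penalized Jackknife Empirical Likelihood with Smooth Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract:** Li, Xu, Zhao and Zhou (2023) established the oracle property and Wilks' theorem for the penalized jackknife empirical likelihood (PJEL) with a growing number $p$ of parameters and $r$ of estimating equations. This note derives both conclusions from one lemma: near the true parameter, the negative log-likelihood ratio is a quadratic plus a function whose Lipschitz constant tends to zero. The Lagrange multiplier is never solved for. The assumptions are a twice-differentiable kernel with an envelope having $\alpha\in(2,4]$ moments, nondegenerate covariance and information matrices, $r=o(n^{1/2-1/\alpha})$, $p^2r^3=o(n)$, and SCAD-type conditions on the penalty. The conclusions hold for every local minimizer that converges at the rate $(r/n)^{1/2}$ in the information norm, and such minimizers exist. They hold for global minimizers under an identification condition and a bound on the size of the penalty. An example shows that this bound cannot be omitted.

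**Key words and phrases:** Estimating equations, jackknife empirical likelihood, oracle property, penalized likelihood, U-statistics, Wilks' theorem.

## 1. Introduction

Let $X_1,\dots,X_n$ be independent and identically distributed (i.i.d.), and let $\theta_0\in\Theta\subset\mathbb R^p$ satisfy $Eh(X_1,\dots,X_k;\theta_0)=0$. The kernel $h$ takes values in $\mathbb R^r$, $r\ge p$, and is symmetric in its $k$ data arguments. The associated U-type estimating function is

$$U_n(\theta)=\binom nk^{-1}\sum_{i_1<\dots<i_k}h(X_{i_1},\dots,X_{i_k};\theta).\tag{1.1}$$

The order $k$ is fixed, but $p$, $r$, $h$, $\theta_0$ and the law of $X_1$ may change with $n$.

The jackknife empirical likelihood (JEL) of Jing, Yuan and Zhou (2009) applies the empirical likelihood (Owen (2001)) to the pseudo values of a U-statistic. Peng and Tan (2018) allowed a growing number of constraints. For $k=1$, penalized versions in growing dimension were studied by Tang and Leng (2010), Leng and Tang (2012), Chang, Chen and Chen (2015), and Chang, Tang and Wu (2018). Li et al. (2023) treated general $k$, and their main result is the oracle property (their Theorem 3).

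The closest earlier proofs are those of Leng and Tang (2012) and Chang, Chen and Chen (2015). They first find rates for the estimator and its Lagrange multiplier. They then expand the stationarity equations in both and solve the resulting system. Sparsity and the likelihood ratio test call for further expansions. This note replaces those steps by the following two.

(1). Before maximization over the multiplier, the dual objective is a quadratic plus a remainder with a small gradient. After a shift of the multiplier, the remainder of the maximized objective is a maximum of functions with a small Lipschitz constant. It therefore has a small Lipschitz constant itself (Lemma 2).

(2). Existence, sparsity, asymptotic normality and Wilks' theorem then follow from a few lines of Euclidean geometry each. The argument needs no implicit function theorem, no multipliers for the restrictions on $\theta$, and no inversion of random or partitioned matrices.

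Several ingredients are borrowed. Hjort, McKeague and Van Keilegom (2009) compare the dual objective with a quadratic at a fixed $\theta$. Trapping an optimizer by concavity is the device of Hjort and Pollard (1993). Controlling the increments or the gradient of a remainder, rather than its size, is the approach of Pollard (1985) and Andresen and Spokoiny (2014). The sparsity argument is that of Fan and Li (2001), and the trial multiplier in Lemma 3 comes from Newey and Smith (2004). The contribution here is step (1), which lets these ideas be applied directly to a minimax criterion.

Two points about scope should be made plainly. First, Li et al. (2023) give their Conditions C1–C7, normalizing matrices and proofs in an online supplement that I have not been able to consult. My conditions are stated in full below and are modeled on those used for $k=1$, but I have not checked that C1–C7 imply them. Second, their theorems refer to "the minimizer". I treat both the local and the global reading. The global one uses two further conditions, A5 and A8.

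Sections 2 and 3 state the results for the JEL and the PJEL, numbered as in Li et al. (2023). Section 4 gives the example. The Supplementary Material, included below, contains all the proofs.

## 2. JEL in Growing Dimension

Let $U^{(-i)}$ be the statistic (1.1) computed without $X_i$, and let $V_i(\theta)=nU_n(\theta)-(n-1)U^{(-i)}(\theta)$ be the pseudo values. By convex duality (Owen (2001, Chap. 3)), the negative logarithm of the JEL ratio is

$$\ell(\theta)=\sup_{\lambda\in\mathbb R^r}\sum_{i=1}^n\log\{1+\lambda^TV_i(\theta)\}\in[0,\infty],\tag{2.1}$$

where $\log x=-\infty$ for $x\le0$.

Throughout, $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\partial$ denotes differentiation in $\theta$. The positive constants $c,C$ do not depend on $n$ and may change between appearances. The integer $q$ is fixed. Write $h(\theta)=h(X_1,\dots,X_k;\theta)$ and $g(x)=E\{h(\theta_0)\mid X_1=x\}$, and put

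$$\Sigma=k^2\operatorname{Var}g(X_1),\qquad D=E\,\partial h(\theta_0),\qquad J=D^T\Sigma^{-1}D,\qquad a_n=(r/n)^{1/2}.$$

Let $\|v\|_J=\|J^{1/2}v\|$, $\mathcal B_M=\{\theta:\|\theta-\theta_0\|\le Ma_n\}$, and $\omega(\theta)=\min(\|\theta-\theta_0\|_J,1)$.

**A1.** The set $\Theta$ is convex. For each fixed $M$, it contains $\mathcal B_M$ when $n$ is large.

**A2.** The kernel is twice continuously differentiable in $\theta$ and, for some $\alpha\in(2,4]$,
$$E\sup_\Theta\|h\|^\alpha\le Cr^{\alpha/2},\qquad E\sup_\Theta\|\partial h\|_F^2\le Cpr,\qquad E\sup_\Theta\|\partial^2h\|_F^2\le Cp^2r.$$

**A3.** The eigenvalues of $\Sigma$ lie in $[c,C]$, and those of $J$ are at least $c$.

**A4.** $r=o(n^{1/2-1/\alpha})$ and $p^2r^3=o(n)$.

**A5** (for global minimizers only). The diameter of $\Theta$ is at most $n^C$, and $\|Eh(\theta)\|\ge c\,\omega(\theta)$ on $\Theta$.

The derivative bounds in A2 hold if each partial derivative has an envelope with a bounded second moment, as in Chang, Chen and Chen (2015). Condition A4 includes the regime of Leng and Tang (2012), in which $\alpha>10/3$, $p^5/n\to0$ and $r=O(p)$. For statements about local minimizers, $\Theta$ may be replaced by a ball around $\theta_0$ whose radius is of larger order than $a_n$.

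Call $\hat\theta_E$ a *JEL estimator* if it is a local minimizer of $\ell$ with probability tending to one, and $\|\hat\theta_E-\theta_0\|_J=O_p(a_n)$. By A3, this rate implies $\|\hat\theta_E-\theta_0\|=O_p(a_n)=o_p(1)$. The two rates are equivalent when $\|J\|$ is bounded.

**Theorem 1.** *Under A1–A4, a JEL estimator exists. If A5 also holds, then $\ell$ attains its minimum over $\Theta$ with probability tending to one, and every sequence of global minimizers is a JEL estimator.*

**Theorem 2.** *Let $A_n$ be nonrandom $q\times p$ matrices with $A_nA_n^T\to G$. Under A1–A4, every JEL estimator satisfies*
$$\sqrt n\,A_nJ^{1/2}(\hat\theta_E-\theta_0)\xrightarrow{d}N(0,G).$$

## 3. PJEL

Suppose that exactly the first $d$ coordinates of $\theta_0$ are nonzero. Write $\theta_{(1)}$ for the first $d$ coordinates of $\theta$, $\theta_{(2)}$ for the others, and $J_{11}$ for the leading $d\times d$ block of $J$. The PJEL criterion is

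$$\ell_\tau(\theta)=\ell(\theta)+n\sum_{j=1}^pp_\tau(|\theta_j|).\tag{3.1}$$

Here $p_\tau$ is nonnegative and continuous on $[0,\infty)$, is differentiable on $(0,\infty)$, and vanishes at zero.

**A6.** If $d<p$, then $\max_{j>d}J_{jj}\le C$ and, for each fixed $M$, $\ a_n^{-1}\inf_{0<t\le Ma_n}p_\tau'(t)\to\infty$.

**A7.** $\min_{j\le d}|\theta_{0j}|/a_n\to\infty$ and, for each fixed $M$, $\ n\sup_{\mathcal B_M}\sum_{j\le d}p_\tau'(|\theta_j|)^2\to0$.

**A8** (for global minimizers only). $\sum_{j\le d}\{p_\tau(|\theta_{0j}|)-p_\tau(|\theta_j|)\}\le Ca_n\omega(\theta)$ on $\Theta$.

For the SCAD penalty (Fan and Li (2001)), the requirements on $p_\tau$ in A6 and A7 hold when $\tau/a_n\to\infty$ and $\min_{j\le d}|\theta_{0j}|/\tau\to\infty$. Condition A8 then holds if, for instance, $\min_{j\le d}|\theta_{0j}|\ge c$ and $d\tau^2=O(a_n)$. Indeed, its left side is at most $Cd\tau^2$, and is positive only when $\omega(\theta)\ge c$. For a general penalty, the second part of A7 follows from the usual bounds $p_\tau'(|\theta_{0j}|)=o\{(np)^{-1/2}\}$ and $p_\tau''=o(r^{-1/2})$ within $Ma_n$ of $|\theta_{0j}|$, uniformly in $j\le d$.

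A *PJEL estimator* is defined in the same way as a JEL estimator, with $\ell_\tau$ in place of $\ell$.

**Theorem 3.** *Under A1–A4, A6 and A7, a PJEL estimator exists, and every PJEL estimator $\hat\theta$ has the following properties:*

*(i) $P(\hat\theta_{(2)}=0)\to1$;*

*(ii) $\sqrt n\,B_nJ_{11}^{1/2}(\hat\theta_{(1)}-\theta_{0(1)})\xrightarrow{d}N(0,G^*)$ for all nonrandom $q\times d$ matrices $B_n$ with $B_nB_n^T\to G^*$.*

*If A5 and A8 also hold, then $\ell_\tau$ attains its minimum over $\Theta$ with probability tending to one, and every sequence of global minimizers is a PJEL estimator.*

By Theorem 2, $J_{11}^{-1}$ is the asymptotic covariance of the JEL estimator that knows $\theta_{0(2)}=0$. With $\Delta=J^{-1}$, it equals the Schur complement $\Delta_{11}-\Delta_{12}\Delta_{22}^{-1}\Delta_{21}$. This is how I read the symbol $\Delta_{11.2}$ of Li et al. (2023).

Now consider $H_0:L_n\theta_{0(1)}=v$, where $L_n$ is a nonrandom $q\times d$ matrix of rank $q$. A *restricted PJEL estimator* is a PJEL estimator for minimization over $\{\theta\in\Theta:L_n\theta_{(1)}=v\}$.

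**Theorem 4.** *Under $H_0$, A1–A4, A6 and A7, a restricted PJEL estimator exists. For every such estimator $\tilde\theta$ and every PJEL estimator $\hat\theta$,*
$$2\{\ell_\tau(\tilde\theta)-\ell_\tau(\hat\theta)\}\xrightarrow{d}\chi^2_q.$$
*If A5 and A8 also hold, $\tilde\theta$ and $\hat\theta$ may be taken to be the restricted and unrestricted global minimizers.*

## 4. An Inconsistent Global Minimizer

Conditions A1–A7 do not give the oracle property for global minimizers. The reason is that $\ell$ can grow more slowly than $n$ at a false parameter value, a phenomenon studied by Ghosh and Chaudhuri (2019).

Take $k=1$, $h(X;\theta)=X-\theta$ and $X\sim N(\theta_0,I_p)$, with $\theta_0=(1,0,\dots,0)^T$ and $p=r=\lfloor\log\log n\rfloor$. Let $\Theta=\{\|\theta\|\le2\}$, and use SCAD with $\tau=(\log n)^{-1/8}$. Then $\Sigma=J=I_p$, and A1–A7 hold with $\alpha=4$.

Put $T=(\log n)^{1/3}$. For each sign vector $\sigma$, the set $\{x:\sigma_jx_j\ge T\text{ for all }j\}$ has probability at least $\exp(-CpT^2)$, which exceeds $n^{-1/2}$ for large $n$. With probability tending to one, each of these $2^p$ sets therefore contains an observation. On that event, $1+\lambda^TX_i>0$ for all $i$ forces $\|\lambda\|_1<1/T$. Since $\log(1+x)\le x$,

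$$\ell_\tau(0)=\ell(0)\le n\|\bar X\|_\infty/T=O_p\{n(\log n)^{-1/3}\}.$$

In contrast, $|\theta_1|\ge1/2$ implies $\ell_\tau(\theta)\ge n\tau^2=n(\log n)^{-1/4}$ for large $n$. Hence, with probability tending to one, every global minimizer has $|\hat\theta_1|<1/2$, although $\theta_{01}=1$.

## Supplementary Material

### S1. Preliminaries

Replacing $h$ by $\Sigma^{-1/2}h$ leaves $\ell$ and $J$ unchanged and preserves the conditions. Assume from now on that $\Sigma=I_r$. Define

$$u=(nJ)^{1/2}(\theta-\theta_0),\qquad \Gamma=DJ^{-1/2},\qquad Z=\sqrt n\,U_n(\theta_0),\qquad z=-\Gamma^TZ.$$

Then $\Gamma^T\Gamma=I_p$ and $\|\theta-\theta_0\|\le C\|u\|/\sqrt n$. Functions of $\theta$ are also regarded as functions of $u$. Let $Y(\theta)$ be the $n\times r$ matrix with rows $n^{-1/2}V_i(\theta)^T$.

Two classical inequalities are needed. First, let $f$ be a centered, symmetric, vector-valued kernel of order $k$, with U-statistic $U_nf$ and $f_1(x)=E(f\mid X_1=x)$. The variance formula of Hoeffding (1948) gives

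$$E\|U_nf\|^2\le\frac kn E\|f\|^2,\qquad E\Big\|U_nf-\frac kn\sum_if_1(X_i)\Big\|^2\le\frac{k^2}{n^2}E\|f\|^2.\tag{S1}$$

Second, for i.i.d. vectors $\zeta_i$ and $1\le\beta\le2$, symmetrization and Jensen's inequality give a form of the inequality of von Bahr and Esseen (1965):

$$E\Big\|\sum_i(\zeta_i-E\zeta_i)\Big\|^\beta\le2^\beta E\Big(\sum_i\|\zeta_i\|^2\Big)^{\beta/2}\le2^\beta nE\|\zeta_1\|^\beta.\tag{S2}$$

Let $W_i$ be the average of $h$ over the $k$-subsets that contain $i$. Since $nU_n=kW_i+(n-k)U^{(-i)}$,

$$V_i=kW_i-(k-1)U^{(-i)}.\tag{S3}$$

Averaging over $i$ gives $n^{-1}\sum_iV_i=U_n$. Also, (S3) is a combination of kernel values whose coefficients have total absolute value $2k-1$. By Minkowski's inequality, $F_i=\sup_\Theta\|V_i\|$ and $K_i=\sup_\Theta\|\partial V_i\|_F$ therefore inherit the bounds in A2:

$$EF_i^\alpha\le Cr^{\alpha/2},\qquad EK_i^2\le Cpr,\qquad \sum_i(a_nF_i)^\alpha=O_p(r^\alpha n^{1-\alpha/2})=o_p(1).\tag{S4}$$

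**Lemma 1.** *Assume A1–A4, and fix $M$. Then:*

*(i) $\sup_{\mathcal B_M}\|\partial U_n-D\|=o_p(r^{-1/2})$;*

*(ii) $\sup_{\mathcal B_M}\|Y^TY-I_r\|=o_p(r^{-1/2})$;*

*(iii) $\|z\|\le\|Z\|=O_p(\sqrt r)$, and $A_nz\xrightarrow{d}N(0,G)$ for nonrandom $q\times p$ matrices with $A_nA_n^T\to G$.*

*Proof.* (i) By (S1), $\|\partial U_n(\theta_0)-D\|_F=O_p(\sqrt{pr/n})$. By A2, $\partial U_n$ varies over $\mathcal B_M$ by $O_p(p\sqrt r\,a_n)$. Both bounds are $O_p(pr/\sqrt n)=o_p(r^{-1/2})$.

(ii) The vectors $\xi_i=kg(X_i)$ are i.i.d. and centered, with covariance $I_r$ and $E\|\xi_i\|^\alpha\le Cr^{\alpha/2}$. Let $\Xi$ have rows $n^{-1/2}\xi_i^T$. Applying (S2) to $\xi_i\xi_i^T$ with $\beta=\alpha/2$ gives

$$\|\Xi^T\Xi-I_r\|_F=O_p(rn^{2/\alpha-1})=o_p(1/r).$$

Given $X_i$, the average $W_i(\theta_0)$ is a U-statistic in the other observations with mean $g(X_i)$. Hence (S1) and (S3) give $E\|V_i(\theta_0)-\xi_i\|^2\le Ca_n^2$. Together with (S4), this yields

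$$\sup_{\mathcal B_M}\|Y-\Xi\|_F=O_p(a_n+\sqrt{pr}\,a_n)=o_p(r^{-1/2}).$$

The two displays prove (ii).

(iii) By (S1), $E\|Z\|^2\le Cr$ and $E\|Z-n^{-1/2}\sum_i\xi_i\|^2\le Cr/n\to0$. The matrices $A_n\Gamma^T$ are bounded and satisfy $(A_n\Gamma^T)(A_n\Gamma^T)^T\to G$. Lyapunov's theorem applies because $n^{1-\alpha/2}E\|\xi_1\|^\alpha\to0$. ∎

### S2. The Quadratic Approximation

The following standard fact is used twice. If a quantity is $o_p(1)$ for each fixed $M$, it remains so when $M=M_n\to\infty$ slowly enough.

**Lemma 2.** *Under A1–A4, there are numbers $b=b_n$ with $b/\sqrt r\to\infty$ such that, with probability tending to one,*
$$\ell-\tfrac12\|u-z\|^2$$
*is finite and Lipschitz in $u$ on $\{\|u\|\le b\}$, with Lipschitz constant $o_p(1)$. Moreover, $\ell(\theta_0)=O_p(r)$.*

*Proof.* Put $\lambda=t/\sqrt n$ and $x=Y(\theta)t$, so that $x_i=\lambda^TV_i(\theta)$. Define $R$ by

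$$\sum_i\log(1+x_i)=t^T(Z+\Gamma u)-\tfrac12\|t\|^2+R(t,u).\tag{S5}$$

*The gradient of $R$ is small.* Fix $M$. The bounds in this step are uniform over $\|t\|,\|u\|\le M\sqrt r$. Since $|x_i|\le Ma_nF_i$ and $\alpha\le4$, (S4) gives

$$\|x\|_\infty\le\|x\|_4\le\|x\|_\alpha=o_p(1).$$

We may thus assume $\|x\|_\infty\le1/2$. Lemma 1(ii) gives $\|Y\|=O_p(1)$, so $\|x\|=O_p(\sqrt r)$. Put $y_i=x_i^2/(1+x_i)$, so that $1/(1+x_i)=1-x_i+y_i$. Differentiation yields

$$\nabla_tR=\sqrt n\{U_n(\theta)-U_n(\theta_0)-D(\theta-\theta_0)\}-(Y^TY-I_r)t+Y^Ty,$$

$$J^{1/2}\nabla_uR=\{\partial U_n(\theta)-D\}^Tt-\frac1n\sum_i\frac{x_i}{1+x_i}\,\partial V_i(\theta)^Tt.$$

By Lemma 1(i) and (ii), the first two terms of the first line and the first term of the second line have norm $o_p(r^{-1/2})\,O(\sqrt r)=o_p(1)$. Next, $\|Y^Ty\|\le2\|Y\|\,\|x\|_4^2=o_p(1)$. By the Cauchy–Schwarz inequality and (S4), the last term has norm at most

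$$\frac2n\|x\|\Big(\sum_iK_i^2\Big)^{1/2}\|t\|=O_p\{(pr^3/n)^{1/2}\}=o_p(1).$$

Letting $M$ grow slowly, we obtain $b$ with $b/\sqrt r\to\infty$ such that $R$ has Lipschitz constant $\delta=o_p(1)$ on $\{\|t\|\le3b,\ \|u\|\le b\}$.

*The bound survives maximization.* With probability tending to one, $\delta<1/2$ and $\|Z\|+1\le2b$. For $\|u\|\le b$, substitute $t=Z+\Gamma u+s$. Then (S5) becomes

$$\tfrac12\|Z+\Gamma u\|^2-\tfrac12\|s\|^2+R(Z+\Gamma u+s,u).$$

Because $\delta<1/2$, this is smaller at every point of the sphere $\|s\|=1$ than at $s=0$. The left side of (S5) is concave in $t$, so the supremum (2.1) is attained in $\|s\|\le1$. Thus

$$\ell=\tfrac12\|Z+\Gamma u\|^2+\max_{\|s\|\le1}\big\{R(Z+\Gamma u+s,u)-\tfrac12\|s\|^2\big\}.\tag{S6}$$

For each $s$, the expression in braces is $2\delta$-Lipschitz in $u$. Hence so is the maximum. The first claim follows because $\|Z+\Gamma u\|^2-\|u-z\|^2$ does not depend on $u$. Since $R(0,0)=0$, (S6) also gives $\ell(\theta_0)\le\frac12\|Z\|^2+\delta(\|Z\|+1)=O_p(r)$. ∎

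### S3. Proofs for Local Minimizers

*Proof of Theorem 3.* By A7, for each fixed $M$, the function $n\sum_{j\le d}p_\tau(|\theta_j|)$ has a $u$-gradient of norm $o(1)$ on $\mathcal B_M$. Let $b/\sqrt r\to\infty$ slowly enough. Lemma 2 then gives, with probability tending to one,

$$\ell_\tau=\tfrac12\|u-z\|^2+\rho(u)+n\sum_{j>d}p_\tau(|\theta_j|),\qquad\|u\|\le b,\tag{S7}$$

where $\rho$ has Lipschitz constant $\varepsilon=o_p(1)$. By A6, we can also arrange that

$$\frac{\sqrt n}{b}\inf\{p_\tau'(|\theta_j|):\|u\|\le b,\ j>d,\ \theta_j\ne0\}\to\infty.\tag{S8}$$

By Lemma 1(iii), we may assume $\|z\|+\varepsilon\le b/3$.

*Existence.* The continuous function (S7) has a minimizer $u$ on the closed ball. Its last term is nonnegative and vanishes at $u=0$. Comparison with $u=0$ therefore gives $\frac12\|u\|^2\le(\|z\|+\varepsilon)\|u\|$. So $\|u\|\le2(\|z\|+\varepsilon)$, which is less than $b$ and is $O_p(\sqrt r)$. This minimizer is a PJEL estimator.

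*Sparsity.* Let $\hat\theta$ be any PJEL estimator. The corresponding point $\hat u$ has $\|\hat u\|<b$ with probability tending to one. Suppose that $\hat\theta_j\ne0$ for some $j>d$, and move this coordinate toward zero by a small $\eta>0$. Then $u$ moves by $\eta(nJ_{jj})^{1/2}\le C\eta\sqrt n$. The sum of the first two terms in (S7) is $2b$-Lipschitz, so it rises by at most $C\eta b\sqrt n$. By (S8), the last term falls by more than this when $n$ is large. This contradicts local minimality and proves (i).

*Normality.* Let $\Pi$ be the orthogonal projection onto the subspace $\mathcal S=\{u:\theta_{(2)}=0\}$. On $\mathcal S$, the function (S7) equals $\frac12\|u-\Pi z\|^2+\rho(u)$ plus a constant. As $u$ moves from $\hat u$ toward $\Pi z$, the quadratic initially falls at rate $\|\hat u-\Pi z\|$, while $\rho$ rises at rate at most $\varepsilon$. Local minimality forces

$$\|\hat u-\Pi z\|\le\varepsilon.\tag{S9}$$

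Let $H$ consist of the first $d$ columns of $J^{1/2}$. Then $H^TH=J_{11}$, and the columns of $Q=HJ_{11}^{-1/2}$ form an orthonormal basis of $\mathcal S$. Since $\hat u=\sqrt n\,H(\hat\theta_{(1)}-\theta_{0(1)})$,

$$\sqrt n\,B_nJ_{11}^{1/2}(\hat\theta_{(1)}-\theta_{0(1)})=B_nQ^T\hat u=B_nQ^Tz+o_p(1).$$

Lemma 1(iii), with $A_n=B_nQ^T$, proves (ii). ∎

*Proof of Theorem 4.* Under $H_0$, the restriction defines a linear subspace in the coordinates $u$. The existence argument applies within that subspace. So does the sparsity argument, which does not change $\theta_{(1)}$.

Let $\Pi_0$ be the orthogonal projection onto $\{u\in\mathcal S:L_n\theta_{(1)}=v\}$, which has codimension $q$ in $\mathcal S$. As in (S9), $\|\tilde u-\Pi_0z\|\le\varepsilon$. With $w=(\Pi-\Pi_0)z$, we have $\|\tilde u-\hat u\|\le\|w\|+2\varepsilon$, and Pythagoras' theorem gives

$$\|\tilde u-z\|^2-\|\hat u-z\|^2=\|w\|^2+\|\tilde u-\Pi_0z\|^2-\|\hat u-\Pi z\|^2.$$

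It follows from (S7) that

$$\big|\,2\{\ell_\tau(\tilde\theta)-\ell_\tau(\hat\theta)\}-\|w\|^2\big|\le\varepsilon^2+2\varepsilon(\|w\|+2\varepsilon).$$

The matrix $\Pi-\Pi_0$ is a nonrandom projection of rank $q$, so $\|w\|=\|A_nz\|$ for some $A_n$ with $A_nA_n^T=I_q$. By Lemma 1(iii), $\|w\|^2\xrightarrow{d}\chi_q^2$, and the right side above is $o_p(1)$. ∎

*Proof of Theorems 1 and 2.* Repeat the proof of Theorem 3 with $p_\tau\equiv0$ and $d=p$. Then (S7) is Lemma 2 itself and there is no sparsity step, so A6 and A7 are not used. ∎

### S4. Proofs for Global Minimizers

It remains to show that global minimizers exist and converge at the rate $a_n$. For $N$ real symmetric kernels with $|f_j|\le\Phi$,

$$E\max_{j\le N}|U_nf_j-Ef_j|\le\Big\{\frac{8\log(2N)\,E\Phi^2}{\lfloor n/k\rfloor}\Big\}^{1/2}.\tag{S10}$$

For $k=1$, this is Nemirovski's inequality (Bühlmann and van de Geer (2011, Lemma 14.24)). The general case follows by Jensen's inequality, because $U_nf$ is an average of means of $\lfloor n/k\rfloor$ i.i.d. terms (Hoeffding (1963, Sec. 5)).

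**Lemma 3.** *Under A1–A5, for each fixed $M>0$, we have $\ell(\theta)/n\ge Ma_n\omega(\theta)-O_p(a_n^2)$ uniformly on $\Theta$.*

*Proof.* Choose an $n^{-1}$-net of $\Theta$ with $N$ points, where $\log(2N)=O(p\log n)$. For each net point $\theta\ne\theta_0$, let $e_\theta$ be the unit vector along $Eh(\theta)$, and put

$$f_\theta=e_\theta^T\{h(\theta)-h(\theta_0)\}/\omega(\theta).$$

Then $Ef_\theta\ge c$ by A5, and $|f_\theta|\le2\sup_\Theta\|h\|+C\sup_\Theta\|\partial h\|_F$. The right side of (S10) is $O\{(p^2r\log n/n)^{1/2}\}$. This tends to zero because $p^2r\le(p^2r^3)^{3/5}=o(n^{3/5})$.

Thus, with probability tending to one, $\|U_n(\theta)-U_n(\theta_0)\|\ge c\,\omega(\theta)/2$ on the net. By A2, both $U_n$ and $\omega$ have Lipschitz constant $O_p(\sqrt{pr})$. Since $\|U_n(\theta_0)\|=O_p(a_n)$, it follows that

$$\|U_n(\theta)\|\ge c\,\omega(\theta)/2-O_p(a_n)\quad\text{uniformly on }\Theta.$$

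Next, $\|V_i(\theta)-V_i(\theta_0)\|\le\min(2F_i,K_i\|\theta-\theta_0\|)$, so its square is at most $C(F_i^2+F_iK_i)\,\omega(\theta)$. By (S4) and A4, the average of $F_i^2+F_iK_i$ is $O_p(r\sqrt p)=o_p(a_n^{-1})$. Lemma 1(ii) then gives

$$\|Y(\theta)\|^2\le O_p(1)+o_p(a_n^{-1})\,\omega(\theta)\quad\text{uniformly on }\Theta.$$

In (2.1), take $\lambda$ of length $ma_n$ with $\lambda^TU_n(\theta)=ma_n\|U_n(\theta)\|$, where $m=4M/c$. By (S4), $\max_i|\lambda^TV_i(\theta)|=o_p(1)$ uniformly on $\Theta$. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$,

$$\ell(\theta)/n\ge ma_n\|U_n(\theta)\|-m^2a_n^2\|Y(\theta)\|^2\ge\{2M-o_p(1)\}a_n\omega(\theta)-O_p(a_n^2).\qquad∎$$

*Proof of the global assertions in Theorems 1, 3 and 4.* On the set $\{\theta:\ell_\tau(\theta)\le\ell_\tau(\theta_0)\}$, Condition A8 and Lemma 2 give

$$\ell(\theta)/n\le O_p(a_n^2)+Ca_n\omega(\theta).$$

Lemma 3, with $M=C+1$, shows that $\omega(\theta)=O_p(a_n)$ uniformly on this set. Since $a_n\to0$, we have $\|u\|=O_p(\sqrt r)$ there. With probability tending to one, the set therefore lies inside the ball $\|u\|<b$, on whose closure $\ell_\tau$ is continuous. So the global minimum is attained, and every sequence of global minimizers is a PJEL estimator.

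The same argument applies to the restricted problem, because $\theta_0$ is feasible under $H_0$. It also applies to the JEL, because A8 is trivial when $p_\tau\equiv0$. ∎
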